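# On the Worst-Case Performance of MaxWalkSat for the Exact MAX-k-SAT Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxWalkSat repeatedly selects a uniformly random unsatisfied clause and lets a heuristic decide which of its variables to flip. Pankratov and Borodin found that, with the productsum heuristic, it outperforms several local search methods with proven guarantees on random MAX-3-SAT. We ask what MaxWalkSat itself guarantees, and whether the heuristic helps. The setting is exact MAX-$k$-SAT on $n$ variables, with repeated clauses allowed and an arbitrary initial assignment. We first show that every heuristic quickly satisfies a $1/2-\epsilon$ fraction of the clauses. For every $k\ge2$, productsum can be held to $1/2+\epsilon$ on satisfiable formulas for exponentially many flips. Our main result is that the blind walk, which flips a uniformly random variable of the clause, does far better. For fixed $\epsilon$, it leaves less than a $(1+\epsilon)2^{-k}$ fraction unsatisfied within $O(kn)$ expected flips. This matches non-oblivious local search and is optimal as a fraction of all clauses. Finally, we consider the walk that makes a blind flip with a fixed probability $p$ and a greedy flip otherwise. The unsatisfied fraction that it guarantees in polynomial time is exponentially small in $k$ if and only if $p>1/2$.

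## 1 Introduction

Local search methods for maximum satisfiability can be ranked by experiment or by their worst-case ratios. Pankratov and Borodin [15] did both for exact MAX-$k$-SAT, where every clause contains $k$ distinct variables, and the rankings disagree. Non-oblivious local search has a better guarantee than tabu search for $k>2$, yet it loses to tabu search on random formulas.

One of the leading methods in their experiments is missing from the worst-case ranking. This is MaxWalkSat (MWS), which they ran from the all-false assignment with a heuristic called productsum. The heuristic favors variables whose flip destroys few satisfied clauses. It is natural to ask where MWS belongs in that ranking, and how much of its guarantee is due to the heuristic.

We show that MWS can be at either end. With productsum, its ratio in polynomial time is $1/2$ for every $k$, provided that clauses may repeat. This is below the ratio of basic local search, and no heuristic has a lower one. With no heuristic at all, the ratio is $1-2^{-k}$ from every initial assignment. Thus a walk that never compares two assignments attains the guarantee for which non-oblivious local search was designed. The proof uses an analogue of the non-oblivious potential function, built from the distribution of the walk instead of from the formula.

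We then interpolate between blind and greedy flips, and find a threshold at the point where half of the flips are blind. Above the threshold, our two bounds on the unsatisfied fraction are both exponential in $k$, but their exponents do not match.

## 2 Variants of MaxWalkSat

The input is a multiset of $m$ clauses over $n$ variables, each with exactly $k\ge2$ distinct variables. Let $U(x)$ be the number of clauses unsatisfied by the assignment $x$. As in [15], $U(x)/m$ is the *unsat ratio* and $1-U(x)/m$ is the *totality ratio*. We write $x^v$ for $x$ with the variable $v$ flipped. The *break count* $b(v)$ at $x$ is the number of clauses satisfied by $x$ but not by $x^v$.

MWS starts from an arbitrary assignment $X_0$. To obtain $X_{t+1}$ from $X_t$, it selects an unsatisfied clause uniformly at random and flips one of its variables. It stops if no clause is unsatisfied, and it reports the best assignment seen. A *heuristic* is any rule for choosing the variable, possibly randomized and dependent on the history. For $\lambda>0$, let $\tau_\lambda$ be the first $t$ with $U(X_t)<\lambda$.

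Repeated clauses model integer weights when clauses are selected in proportion to weight. We do not analyze the weighted variant in [15], which gives priority to the heaviest clauses.

### 2.1 Greedy and Productsum

The *greedy* heuristic chooses a variable of least break count. *Productsum* chooses a variable $v$ of the selected clause $C$ with probability proportional to
$$\Big(\prod_{u\in C,\,u\ne v}b(u)\Big)\Big(\sum_{u\in C,\,u\ne v}b(u)\Big).$$
The case in which all these values vanish will not arise. Dividing the value of one variable by that of another gives the following property, which greedy also has.

**(P)** If all variables of $C$ other than $u$ have the same break count $b>b(u)$, then one of them is chosen with probability at most $k\,b(u)/b$.

### 2.2 The Blind Walk and Noise

The *blind walk* chooses a uniformly random variable of the clause. A heuristic *with noise $p$* tosses an independent coin at every step. With probability $p$ it makes a blind choice, and otherwise it follows the heuristic.

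### 2.3 Zero-Break Priority

A common form of WalkSAT, associated with Selman, Kautz and Cohen [18], first checks whether the clause has a variable of break count zero. If so, it flips such a variable. Otherwise it uses greedy with noise $p$. We call this *zero-break priority*.

## 3 Background

Oblivious local search has the tight ratio $\frac{k}{k+1}$ [8], and non-oblivious local search achieves $1-2^{-k}$ [12]. Extending work of Mastrolilli and Gambardella [13], Pankratov and Borodin [15] placed the ratio of tabu search between $\frac{k+1}{k+2}$ and $\frac{3k-3}{3k-2}$. These results, like ours, concern an arbitrary initial assignment. A uniformly random assignment already has expected totality ratio $1-2^{-k}$.

The formula consisting of all $2^k$ clauses on $k$ variables shows that no larger totality ratio can be guaranteed. For $k\ge3$, Håstad [10] showed that it is NP-hard to exceed $1-2^{-k}$ by a constant, even on satisfiable formulas.

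The blind walk is due to Papadimitriou [16], who proved that it solves satisfiable 2-CNF formulas in $O(n^2)$ expected flips. With exponentially many random restarts, it solves $k$-SAT (Schöning [17]) and approximates MAX-$k$-SAT within $1-\epsilon$ (Hirsch [11]) faster than exhaustive search. Buhrman et al. [4] improved Hirsch's bound by random sampling alone. The time that the walk needs to find a satisfying assignment has been studied for random formulas [2,5,6] and for specially constructed 3-CNF formulas [7].

Closest to our main theorem are non-rigorous calculations [3,19] for dense random formulas. They predict that the blind walk stays on a plateau whose unsat ratio approaches $2^{-k}$ as the density grows. We know of no earlier proof that the walk reaches this level in polynomial time on all formulas from all starting points.

We borrow three tools. The counting in Theorem 1 follows Moser's entropy compression method [14]; see also [1]. Lemma 1 is a standard drift bound. The potential in Section 5 is an instance of the Hart–Mas-Colell potential [9] from cooperative game theory.

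## 4 Worst-Case Analysis of Productsum

The random selection of the clause gives a weak guarantee by itself.

**Theorem 1** *Let $0<\epsilon<1/2$ and $\lambda=(1/2+\epsilon)m$. For every heuristic, formula and initial assignment, $\Pr[\tau_\lambda>T]\le2^ne^{-4\epsilon T}$.*

*Proof.* Describe a run by its assignments and selected clauses $x_0,C_1,x_1,\dots,C_T,x_T$. A run with $\tau_\lambda>T$ has probability at most $\lambda^{-T}$. The clause $C_t$ has exactly one true literal under $x_t$, so $x_t$ and $C_t$ determine $x_{t-1}$. Given $x_t$, there are at most $m-\lambda$ choices for $C_t$, because $x_t$ satisfies it. Counting backwards, there are at most $2^n(m-\lambda)^T$ such runs. Finally, $(m-\lambda)/\lambda=(1-2\epsilon)/(1+2\epsilon)\le e^{-4\epsilon}$. ∎

We say that an algorithm *can be trapped at unsat ratio $u$* if the following holds for some $c>0$. There are formulas with arbitrarily large $n$ and $m=O(n^2)$, and initial assignments, such that with probability at least $1-e^{-cn}$ we have $U(X_t)\ge um$ for all $t\le e^{cn}$. The constants may depend on every parameter except $n$.

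**Lemma 1** *Let $Z_t$ be an adapted integer process with increments in $\{-1,0,1\}$, and let $\sigma$ be a stopping time. Let $A<B$ be integers with $Z_0\le A$, and let $0<\rho<1$. Suppose that whenever $t<\sigma$ and $A<Z_t<B$, the conditional probability of an increase is at most $\rho$ times that of a decrease. Then, for $T\ge1$, the process reaches $B$ by time $\min(\sigma,T)$ with probability at most $T\rho^{B-A-1}$.*

*Proof.* Stop at time $\min(\sigma,T)$ or on reaching $B$, and consider $\rho^{-\max(Z_t-A,0)}$. Its expected increment is nonpositive when $Z_t>A$, and at most $1/\rho-1$ otherwise. Its final expectation is therefore at most $1+T(1/\rho-1)\le T/\rho$. Apply Markov's inequality. ∎

**Theorem 2** *For every $k\ge2$ and $\epsilon>0$, MWS with productsum or greedy and no noise can be trapped at unsat ratio $1/2-\epsilon$. The formulas are satisfiable and have repeated clauses, and the initial assignment is all false.*

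*Proof.* Fix an integer $L\ge\max(96k,k/\epsilon)$, and let $N$ be a large multiple of $2L$. A *block* is a set of $k-1$ variables. Inside a clause, it stands for their disjunction. Take a family $\mathcal Y$ of $L^2N$ blocks, a family $\mathcal Z$ of $N$ blocks, and $L^6N$ further variables, all disjoint. There are three sets of clauses:

- $S_1$ contains $x\vee Y$ and $\bar x\vee Y$ for each further variable $x$ and each $Y\in\mathcal Y$.
- $S_2$ contains $L^5$ copies of $\bar y\vee Z$ for each variable $y$ in a block of $\mathcal Y$ and each $Z\in\mathcal Z$.
- $S_3$ contains $L^7$ copies of $\bar z\vee Z$ for each variable $z$ in a block of $\mathcal Z$ and each other block $Z\in\mathcal Z$.

The all-true assignment satisfies the formula. Also $n=\Theta(N)$ and $m\le2L^8N^2(1+(k-1)/L)$.

A block variable can become true only through an unsatisfied clause containing its whole block. Hence no block ever has two true variables. Let $a$ and $s$ count the blocks of $\mathcal Y$ and $\mathcal Z$, respectively, that have a true variable. These two numbers determine the quantities in Table 1.

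**Table 1.** Unsatisfied clauses and the break counts of their variables

| Set | Unsatisfied clauses | First variable | Each variable of the block |
|---|---|---|---|
| $S_1$ | $L^6N(L^2N-a)$ | $L^2N-a$ | $L^5(N-s)$ |
| $S_2$ | $L^5a(N-s)$ | $L^6N$ | $L^7(N-s-1)$ |
| $S_3$ | $L^7s(N-s)$ | $L^5a+L^7(s-1)$ | $L^7(N-s-1)$ |

Let $\sigma$ be the first time that $a=LN$ or $s=N/L$. Before $\sigma$, the first row gives $U\ge L^8N^2(1-1/L)$. Therefore $U/m\ge\frac12(1-k/L)\ge\frac12-\epsilon$, and it remains to show that $\sigma$ is large.

Before $\sigma$ we have $N-s-1\ge N/2$. In the three rows, the ratio of the two break counts is thus at most $2/L^3$, $2/L$ and $4/L$. By (P), the heuristic chooses from the block with probability at most $2k/L^3$, $2k/L$ and $4k/L$. In particular, it always chooses the first variable with probability at least $1/2$.

The count $a$ increases only through $S_1$ and decreases through $S_2$. If $a>LN/2$, then
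$$U\Pr[a\text{ increases}]\le2kL^5N^2,\qquad U\Pr[a\text{ decreases}]\ge L^6N^2/8.$$
The count $s$ increases only through $S_2$ and $S_3$, and decreases through $S_3$. If $s>N/(2L)$, then
$$U\Pr[s\text{ increases}]\le2kL^5N^2+4kL^5N^2,\qquad U\Pr[s\text{ decreases}]\ge L^6N^2/8.$$
In both cases the ratio of the probabilities is at most $48k/L\le1/2$. Lemma 1, applied to each count, gives $\Pr[\sigma\le T]\le4T\,2^{-N/(2L)}$. Since $n=\Theta(N)$, the theorem follows. ∎

## 5 Worst-Case Analysis of the Blind Walk

For the blind walk, the probability of a run in the proof of Theorem 1 has an extra factor $k^{-T}$. This yields the ratio $\frac{k}{k+1}$ of oblivious local search. Reaching $1-2^{-k}$ requires a different argument.

Regard assignments as points of $\{-1,1\}^n$, and put $\Delta_vg(x)=g(x^v)-g(x)$. Let $\nu$ be a distribution with full support, and let $\nu(x_S)$ be the probability of agreeing with $x$ on the set $S$ of variables. Define
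$$g_\nu(x)=\sum_{S\ne\emptyset}\kappa_S\ln\frac1{\nu(x_S)},\qquad\kappa_S=\frac{(|S|-1)!\,(n-|S|)!}{n!}.$$
The sets of size $i$ have total coefficient $1/i$. Writing $H_n$ for the $n$th harmonic number, we get
$$\sum_S\kappa_S=H_n,\qquad\sum_S\kappa_S|S|=n.\tag{1}$$

The same average produces the non-oblivious potential for MAX-2-SAT. Replace the logarithm by the expected number of satisfied clauses when the variables outside $S$ are set at random. Up to scaling and an additive constant, the result gives weight $3/2$ to clauses with one true literal and weight $2$ to those with two, as in [12].

Given an ordering $\pi$ of the variables, let $x_{<v}$ denote the values of those preceding $v$. We use the chain rule for relative entropy, in which every term is nonnegative:
$$D(\xi\|\nu)=\sum_v\mathbb E_{x\sim\xi}\,D\big(\xi_v(\cdot\mid x_{<v})\,\big\|\,\nu_v(\cdot\mid x_{<v})\big).\tag{2}$$
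Here $\nu_v(\cdot\mid x_{<v})$ is the conditional distribution of variable $v$, and likewise for $\xi$.

**Lemma 2** *For a uniformly random ordering $\pi$,*
$$\Delta_vg_\nu(x)=\mathbb E_\pi\ln\frac{\nu_v(x_v\mid x_{<v})}{\nu_v(-x_v\mid x_{<v})}.\tag{3}$$
*Moreover, if $\xi$ is a distribution on assignments that falsify a clause $C$, then*
$$\sum_{v\in C}\mathbb E_\xi\,\Delta_vg_\nu\ \ge\ 2\big(k\ln2-D(\xi\|\nu)\big).$$

*Proof.* Only sets containing $v$ contribute to $\Delta_vg_\nu(x)$. Such a set $S$ contributes $\kappa_S$ times the logarithm of the odds of $x_v$ given $x_{S\setminus\{v\}}$. Since $\kappa_S$ is the probability that the predecessors of $v$ are exactly $S\setminus\{v\}$, this proves (3).

Put $q_v=\nu_v(x_v\mid x_{<v})$. From $q(1-q)\le1/4$ we obtain
$$\ln\frac{q_v}{1-q_v}\ge2\ln2-2\ln\frac1{q_v}.$$
Each variable $v\in C$ is constant under $\xi$, so its term in (2) equals $\mathbb E_\xi\ln(1/q_v)$. Thus $\sum_{v\in C}\mathbb E_\xi\ln(1/q_v)\le D(\xi\|\nu)$ for every ordering. Sum the displayed inequality over $v\in C$ and average over $\xi$ and $\pi$. ∎

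For a distribution $\mu$, let $\mu(C)$ be the probability that $C$ is unsatisfied, and let $\mu_C$ be $\mu$ conditioned on that event. Taking $\nu$ close to $\mu$ in Lemma 2 shows that blind flips in $C$ raise the potential on average when $\mu(C)>2^{-k}$. The next lemma turns a statement of this kind into a bound on the number of flips.

**Lemma 3** *Fix a formula, a heuristic, and numbers $R,\eta>0$ and $K$. Suppose that for every distribution $\mu$ there are a function $g$ and numbers $\delta(x,C)$ with these properties:*

1. *$\max g-\min g\le R$.*
2. *Whatever the history, a step at $x$ with selected clause $C$ increases $g$ by at least $\delta(x,C)$ in expectation.*
3. *$\mathbb E_{x\sim\mu_C}\,\delta(x,C)\ge\eta\big(K-\ln\frac1{\mu(C)}\big)$ whenever $\mu(C)>0$.*

*Then, for every initial assignment and every $\lambda>me^{-K}$,*
$$\mathbb E\,\tau_\lambda\le\frac{R}{\eta\ln(\lambda e^K/m)}.$$

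*Proof.* We may assume $U(X_0)\ge\lambda$. Fix $T\ge1$, and put $\tau=\min(\tau_\lambda,T)$ and $\bar\tau=\mathbb E\tau$. Define
$$M=\mathbb E\sum_{t<\tau}\frac1{U(X_t)},\qquad\mu(x)=\frac1M\,\mathbb E\sum_{t<\tau}\frac{\mathbf 1[X_t=x]}{U(X_t)}.$$
This is a fixed probability distribution. Take the corresponding $g$ and $\delta$.

If $x$ falsifies $C$, the expected number of steps before $\tau$ that start at $x$ and select $C$ is $M\mu(x)$. Hence $C$ is selected $N_C=M\mu(C)$ times in expectation, and $\sum_CN_C=\bar\tau$. Summing the expected increments of $g$ gives
$$R\ge\sum_CN_C\,\mathbb E_{\mu_C}\delta(x,C)\ge\eta\sum_CN_C\Big(K-\ln\frac1{\mu(C)}\Big),$$
where the sums are over clauses with $\mu(C)>0$. By Jensen's inequality,
$$\sum_C\frac{N_C}{\bar\tau}\ln\frac1{\mu(C)}\le\ln\sum_C\frac{N_C}{\bar\tau\mu(C)}\le\ln\frac{mM}{\bar\tau}.$$
Therefore
$$R\ge\eta\,\bar\tau\Big(K-\ln\frac{mM}{\bar\tau}\Big).\tag{4}$$
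Since $U(X_t)\ge\lambda$ for $t<\tau$, we have $M\le\bar\tau/\lambda$. Substitute this in (4) and let $T\to\infty$. ∎

**Theorem 3** *Let $0<\epsilon\le1$. On every formula and from every initial assignment, the blind walk reaches an assignment with fewer than $(1+\epsilon)2^{-k}m$ unsatisfied clauses. The expected number of flips is at most*
$$\frac k\epsilon\Big(n+H_n\log_2\frac4\epsilon\Big).$$

*Proof.* Put $\gamma=1-(1+\epsilon)^{-1/2}$. By concavity, $\gamma\ge\epsilon/4$. Given $\mu$, let $\nu(x)=(1-\gamma)\mu(x)+\gamma2^{-n}$ and $g=g_\nu$. Since $\gamma2^{-|S|}\le\nu(x_S)\le1$, equation (1) gives
$$0\le g\le R:=n\ln2+H_n\ln(4/\epsilon).$$
Since $\nu\ge(1-\gamma)\mu$, we also have
$$D(\mu_C\|\nu)\le\ln\frac1{\mu(C)}+\frac12\ln(1+\epsilon).$$
Take $\delta(x,C)=\frac1k\sum_{v\in C}\Delta_vg(x)$. By Lemma 2, the hypotheses of Lemma 3 hold with $\eta=2/k$ and $K=k\ln2-\frac12\ln(1+\epsilon)$. For $\lambda=(1+\epsilon)2^{-k}m$ we obtain $\mathbb E\tau_\lambda\le kR/\ln(1+\epsilon)$. The theorem follows from $\ln(1+\epsilon)\ge\epsilon\ln2$. ∎

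With $\epsilon=1/m$, the conclusion reads $2^kU<m+1$, which implies $U\le2^{-k}m$. So the walk reaches the totality ratio $1-2^{-k}$, with no loss, in expected polynomial time.

The proof also describes the rest of the run. On an unsatisfiable formula, the derivation of (4) applies with $\tau=T$. Letting $T\to\infty$ and then $\epsilon\to0$ gives
$$\liminf_{T\to\infty}\ \mathbb E\,\frac1T\sum_{t<T}\frac1{U(X_t)}\ \ge\ \frac{2^k}{m}.$$
In this sense, the long-run harmonic mean of $U$ is at most $2^{-k}m$.

## 6 Worst-Case Analysis of Noise

We now show that a majority of blind flips secures an exponentially small unsat ratio, whatever the other flips do. For $1/2<p\le1$ and $\theta>0$, put $\beta=(1-p)/p$ and
$$c(p,\theta)=(1-\beta)\theta\tanh\theta-\ln\cosh\theta+\ln\cosh\beta\theta.$$

**Theorem 4** *Let $1/2<p\le1$, $\theta>0$ and $0<\epsilon\le1$. On every formula and from every initial assignment, every heuristic with noise $p$ reaches an unsat ratio below $(1+\epsilon)e^{-kc(p,\theta)}$ in at most $3\theta kn/\epsilon$ expected flips. Moreover, $c(p,1)\ge(2-1/p)^2/5$.*

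*Proof.* We smooth the potential so that no single flip can lower it by much. Put $r=\tanh\theta$. A *perturbed copy* of $x$ is obtained by flipping each variable independently with probability $(1-r)/2$. Given $\mu$, let $\nu$ be the distribution of a perturbed copy of $x\sim\mu$. Define
$$g(x)=\frac1{2r}\,\mathbb E\,g_\nu(y),$$
where $y$ is a perturbed copy of $x$. For an ordering $\pi$, put
$$h_v=\frac12\ln\frac{\nu_v(x_v\mid y_{<v})}{\nu_v(-x_v\mid y_{<v})}.$$
The perturbation of $v$ is independent of everything else, so both conditional probabilities lie in $[(1-r)/2,(1+r)/2]$. Thus $|h_v|\le\theta$.

Replacing $x$ by $x^v$ moves probability $r$ from $y_v=x_v$ to $y_v=-x_v$, and does not affect the other variables. By (3),
$$\Delta_vg(x)=\mathbb E_{y,\pi}\,h_v.\tag{5}$$
Every flip therefore changes $g$ by at most $\theta$. The first two hypotheses of Lemma 3 hold with $R=n\theta$ and
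$$\delta(x,C)=\frac pk\sum_{v\in C}\Delta_vg(x)-(1-p)\theta.$$

For the third, let $\xi$ be the distribution of a perturbed copy of $x\sim\mu_C$. Pointwise, $\xi\le\nu/\mu(C)$, so $D(\xi\|\nu)\le\ln(1/\mu(C))$. Under $\xi$, a variable $v\in C$ is independent of all the others. It takes the falsifying value $x_v$ with probability $e^\theta/(2\cosh\theta)$, while $\nu_v(x_v\mid y_{<v})=e^{h_v}/(2\cosh h_v)$. Its term in (2) is therefore $\mathbb E f(h_v)$, where
$$f(h)=(\theta-h)\tanh\theta-\ln\cosh\theta+\ln\cosh h.$$

The function $f$ is convex. At $\beta\theta$ it has value $c=c(p,\theta)$ and slope $-\zeta$, where $\zeta=\tanh\theta-\tanh\beta\theta\in(0,1)$. Hence $f(h)\ge c-\zeta(h-\beta\theta)$. Averaging (2) over $\pi$ and using (5), we get
$$\ln\frac1{\mu(C)}\ge kc-\zeta\sum_{v\in C}\big(\mathbb E_{\mu_C}\Delta_vg-\beta\theta\big).$$
Since $p\beta=1-p$, this rearranges to
$$\mathbb E_{\mu_C}\delta(x,C)\ge\frac p{\zeta k}\Big(kc-\ln\frac1{\mu(C)}\Big).$$
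Apply Lemma 3 with $K=kc$ and $\eta=p/(\zeta k)\ge1/(2k)$. The expected number of flips is at most $2\theta kn/\ln(1+\epsilon)\le3\theta kn/\epsilon$.

Finally, for $\theta=1$ we have $f(1)=f'(1)=0$, and $f''(h)=\cosh^{-2}h>2/5$ on $[0,1]$. Thus $c(p,1)=f(\beta)\ge(1-\beta)^2/5=(2-1/p)^2/5$. ∎

The condition $p>1/2$ is necessary, even for the greedy heuristic.

**Theorem 5** *Let $k\ge2$, $0<p<1$ and $\alpha=\max(0,2-1/p)$. Greedy with noise $p$ can be trapped at unsat ratio $2^{-\alpha k}/(10k)$ on satisfiable formulas without repeated clauses. In particular, for $p\le1/2$ it can be trapped at $1/(10k)$.*

*Proof.* Put
$$d=\min\big(k-1,\lceil k(1-p)/p\rceil\big),\qquad j=k-1-d,$$
$$\omega=1-p-p(d-1)/k,\qquad q=1-p+pd/k.$$
Then $d\ge1$, $0\le j\le\alpha k$ and $0<\omega\le q\le1$. Let $N\ge64/\omega$ be a multiple of $16$. Take $N$ disjoint blocks of $d$ variables, $F=\lfloor\omega N/(4q)\rfloor$ further variables, and variables $z_1,\dots,z_j$. Let $P$ range over the $2^j$ disjunctions containing one literal of each $z_i$. When $j=0$, $P$ is empty. For each block $Y$ and each $P$:

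- $S_1$ contains $x\vee Y\vee P$ and $\bar x\vee Y\vee P$ for each further variable $x$.
- $S_2$ contains $\bar y\vee Y\vee P$ for each variable $y$ of another block.

The all-true assignment satisfies the formula. Since $F\le N/4$, we have $m\le2^jkN^2$.

Start with one true variable in each of $N/4$ blocks and all other variables false. As before, no block ever has two true variables. Let $a$ count the blocks with a true variable, and let $\sigma$ be the first time that $a=N/8$ or $a=3N/8$. Exactly one $P$ is false at any time, so before $\sigma$,
$$U=(F+a)(N-a)\ge7N^2/64>N^2/10.$$
This gives the stated unsat ratio.

Within an unsatisfied clause, the break counts are $N-a$ for $x$, $F+a-1$ for $y$, $N-a-1$ for each variable of $Y$, and $U>N$ for each $z_i$. Before $\sigma$ we have $F+a<5N/8<N-a$. Greedy therefore chooses a variable of $Y$ in $S_1$, and chooses $y$ in $S_2$. Up to the common factor $1/(F+a)$, the probabilities that $a$ increases and decreases are
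$$I=Fq+apd/k,\qquad J=a(1-p+p/k).$$
Note that $J\le a$ and $I-J=Fq-\omega a$, where $\omega N/4-1<Fq\le\omega N/4$.

If $a>5N/16$, then $J-I\ge\omega a/5$, so $I\le(1-\omega/5)J$. If $a<3N/16$, then $Fq\ge15\omega N/64$ gives $I-J\ge\omega a/4$. In that case $J\le I/(1+\omega/4)\le(1-\omega/5)I$. Lemma 1, applied to $a$ and to $-a$, yields
$$\Pr[\sigma\le T]\le2T(1-\omega/5)^{N/16-1}.$$
Since $n=\Theta(N)$, the theorem follows. ∎

Theorem 4 also needs the noise to be available at every step. If flips of break count zero take priority, no amount of noise helps beyond $3/4$.

**Theorem 6** *Let $k\ge2$, $0<p\le1$ and $0<\epsilon<1/4$. Zero-break priority with noise $p$ can be trapped at unsat ratio $1/4-\epsilon$, on formulas with repeated clauses in which a $1-\epsilon$ fraction can be satisfied.*

*Proof.* Take variables $y_1,\dots,y_k$ and the $k$ clauses on them that have exactly one negative literal. Put $Y=y_1\vee\dots\vee y_{k-2}$. Add $N$ gadgets that share only these variables. Each gadget has variables $z,x_1,\dots,x_L$ and two further disjoint sets $V_1,V_2$ of $k-1$ variables. Its clauses are as follows:

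- $S_1$ contains $x_i\vee z\vee Y$ and $\bar x_i\vee\bar z\vee Y$ for every $i$.
- $S_2$ contains $w$ copies of each of the $2^k$ clauses on $\{z\}\cup V_1$, and likewise on $\{z\}\cup V_2$.

Choose $w$ so that $\rho=2wp/k$ satisfies $\rho/(2\rho+1)\ge(1-\epsilon)/2$. Then choose $L$ with $2\epsilon L\ge2^{k+1}w+k$. The $2LN$ clauses of type $S_1$ make up at least a $1-\epsilon$ fraction of the formula, and setting every $x_i\ne z$ satisfies them all.

Start from all false. While the $y_i$ are false, each has positive break count. The break count of $z$ is at least $2w$, and that of a variable in $V_1\cup V_2$ is $w$. In an unsatisfied clause of $S_1$ we have $x_i=z$ and $b(x_i)=0$, so $x_i$ is flipped. Thus the $y_i$ remain false. Each gadget always has $2w$ unsatisfied clauses in $S_2$, and selecting one flips $z$ with probability exactly $p/k$.

Run the walk in continuous time, selecting each unsatisfied clause at rate $1$. This preserves the distribution of the sequence of assignments and makes the gadgets independent. The indicator of $x_i=z$ is a two-state chain that starts at $1$, leaves $1$ at rate $\rho+1$, and returns at rate $\rho$. Its mean is always at least $\rho/(2\rho+1)$. By Hoeffding's inequality, at any fixed time,
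$$U\ge(1/2-\epsilon)LN\ge(1/4-\epsilon)m$$
except with probability $e^{-\epsilon^2N/2}$.

The expected number of flips made before time $T$ from assignments violating this bound is at most $mTe^{-\epsilon^2N/2}$. Since $U\ge1$ throughout, at least $T/2$ flips occur by time $T$, except with probability $e^{-\Omega(T)}$. Take $T=e^{\epsilon^2N/4}$, and note that $n$ and $m$ are $\Theta(N)$. ∎

## 7 Future work

For $1/2<p<1$, Theorems 4 and 5 place the unsat ratio guaranteed by noisy greedy between $2^{-(2-1/p)k}/(10k)$ and $e^{-k\sup_\theta c(p,\theta)}$. The exponents agree in the limit $p\to1$, since $c(1,\theta)\to\ln2$ as $\theta\to\infty$. Is the exponent of Theorem 5 correct throughout the interval? Does Theorem 2 hold without repeated clauses, and what is the exact ratio of zero-break priority?

Our traps are highly structured, so they do not explain the observation in [15] that MWS loses its lead on random formulas as $k$ grows. It would be interesting to know whether noise changes that picture. One may also ask for a heuristic that keeps the full guarantee of the blind walk while using break counts at every step and performing as well as productsum on random MAX-3-SAT.
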